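# Optimal Tradeoffs Among Sample Size, Risk, and Oracle Cost for Regression with a Black-Box Regularizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to constant factors and over explicit parameter ranges, how much computation additional samples can save in regularized linear regression. We observe $m\le d$ Gaussian measurements, with noise level $\sigma$, of a vector in $\mathbb R^d$ of norm at most $R$. The convex regularizer is a black box with Lipschitz constant $L\gtrsim\sqrt d$ and statistical dimension bound $\delta$. Cost is the worst-case number of calls to this black box. If $n=m\min\{1,\epsilon^2/\sigma^2\}\gtrsim\delta+\log d$, then error $\epsilon\lesssim R$ can be reached with order $(L^2/m)^{1/q}\,(\log(R/\epsilon)+(\sigma/\epsilon)^{2/q})$ calls. Here $q=1$ when a call returns a subgradient, and $q=2$ when it applies an analysis operator. We prove matching lower bounds for all randomized algorithms: for $q=2$ when $\log(R/\epsilon)\le m\le d^2/L^2$, and for $q=1$ when $m\log(R/\epsilon)\lesssim d$ and $n\ge L\sqrt{\log d}$. A recentered dual-smoothing method, with smoothing parameter proportional to $\sqrt m$, attains the optimum for $q=2$. For noiseless data and high accuracy, the cost for $q=2$ is of order $L\log(R/\epsilon)/(\sqrt m-\sqrt\delta)$, provided that $m\le d^2/L^2$ and $m-\delta\gtrsim\sqrt{d\log(R/\epsilon)}$.**

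***Index Terms*—Oracle complexity, resource tradeoffs, regularized regression, smoothing methods, statistical dimension, lower bounds**

## I. Motivation

EXTRA SAMPLES often make an estimator cheaper to compute. Bruer, Tropp, Cevher, and Becker [1] proposed a mechanism for this effect in regularized linear regression. They add a quadratic term to the regularizer, which smooths the dual problem, and they raise its weight as the sample grows. The statistical dimension tells them how much smoothing the data can absorb, and their experiments show a speedup.

That analysis concerns one algorithm. Its iteration bound contains the norm of a dual solution, whose dependence on the sample size is left open, so it does not say how fast the cost can fall. Nor does it exclude a better algorithm that is equally fast at every sample size. In that case, the tradeoff would be an artifact of the method.

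We answer both questions in the black-box model of convex optimization. An algorithm may compute freely with the data, but it pays for each call to the regularizer. In the worst case over regularizers, and in the parameter ranges of Corollary III.2, the answer takes the following form:

> *A budget of $T$ calls adds about $L^2/T^2$ to the statistical dimension of an $L$-Lipschitz regularizer when we can apply its analysis operator. It adds about $L^2/T$ when we only see subgradients. Samples pay for the added dimension at the usual rate.*

In this model, the time–data tradeoff is polynomial and no algorithm avoids it. For analysis regularizers, smoothing in proportion to $\sqrt m$ realizes it optimally.

### A. Related Work and Our Contributions

Chandrasekaran and Jordan [2] obtain time–data tradeoffs from hierarchies of relaxations. The geometric theory behind [1] is due to Amelunxen et al. [3] and to Oymak and Hassibi [4]. Oymak, Recht, and Soltanolkotabi [5] give sharp sample-dependent rates for projected gradient descent with exact projections, and Giryes et al. [6] allow inexact projections. Roulet, Boumal, and d'Aspremont [7] and Ding and Wang [8] connect sample size with sharpness, and hence with the speed of restarted methods. These papers analyze particular algorithms.

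Known lower bounds address other questions. Some rest on hardness conjectures [9]. Others limit first-order methods that are charged for products with the measurement matrix and know the prior [10]. The classical oracle bounds [11] and the matrix–vector bounds of [12]–[14] give the algorithm no samples of the solution. For example, Dereziński, Epperly, and Meyer [14] prove that a linear system with condition number $\kappa$ requires order $\kappa\log(1/\epsilon)$ products. In regression, the regularizer is fixed before the measurements are drawn, and each measurement reveals something about the solution. The problem is to bound what that information is worth.

Our main contribution is a pair of lower bounds that do this. To our knowledge, they are the first that match upper bounds on the number of regularizer calls jointly in sample size, noise, and accuracy. The first uses the hidden Gaussian matrix method of [12], [13]. We add an exact posterior formula, which shows that one nat of side information helps no more than a constant number of extra equations. The second uses Nemirovski's hidden directions [11], a variant of the wall function of Bubeck et al. [15], and an unordered disclosure of directions as in Garg et al. [16]. Our upper bounds combine familiar ingredients: proximal-gradient homotopy [17], dual smoothing with recentering [18], and restarts [7].

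### B. Roadmap to an Optimal Tradeoff

Section II presents the model, and Section III states the tradeoff. Section IV proves the upper bounds. Sections V and VI prove the lower bounds for the two oracles. The appendices contain three deferred proofs.

## II. Regression with a Black-Box Regularizer

In this section, we describe the estimation problem and the way that we measure cost.

### A. The Data Model

We observe $A$ and

$$b=Ax^\natural+\sigma\xi, \tag{1}$$

where $A\in\mathbb R^{m\times d}$ and $\xi\in\mathbb R^m$ have independent standard Gaussian entries and $\sigma\ge0$. We seek $\widehat x$ with $\|\widehat x-x^\natural\|\le\epsilon$. The squared error equals the prediction risk on a fresh input. (In [1], the rows are orthonormal and the risk is measured in sample.) Given a bound $R$ on $\|x^\natural\|$, set

$$n:=m\min\{1,\epsilon^2/\sigma^2\},\qquad \Lambda:=\log(R/\epsilon),$$

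with $n=m$ when $\sigma=0$.

Our lower bounds use only that $A$ is independent of everything else and that $\mathbb E A^TA=mI$. After rescaling, they also cover the random partial unitary matrices and the random pixel sampling of [1].

### B. The Regularizer

Throughout, $g$ denotes a standard Gaussian vector.

**Definition II.1** (Instance)**.** An *instance* is a pair $(f,x^\natural)$, where $f:\mathbb R^d\to\mathbb R$ is convex, $L$-Lipschitz, and minimized at the origin, $\|x^\natural\|\le R$, and

$$\mathbb E\operatorname{dist}^2\big(g,\partial f(x^\natural)\big)\le\delta. \tag{2}$$

The left side of (2) is the standard upper bound on the statistical dimension of the descent cone [3], [19], with the tuning parameter absorbed into $f$. Condition (2) forces $L\ge\sqrt d-\sqrt\delta$, and common regularizers come close to this value. The tuned $\ell_1$ norm at an $s$-sparse vector has $L^2=2d\log(d/s)$. The tuned Schatten 1-norm on square matrices has $L^2=O(d)$.

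### C. Computational Cost

**Definition II.2** (Oracles)**.** The *subgradient oracle* ($q=1$) receives $x$ and returns $f(x)$ with an element of $\partial f(x)$. For the *operator oracle* ($q=2$), we require $f(x)=\phi(Wx)$, where $\|W\|\le1$ and $\phi$ is convex and $L$-Lipschitz. The algorithm knows $\phi$, and each call returns one product $Wv$ or $W^Tu$.

The second oracle is the access that dual-smoothing solvers use for $\ell_1$-analysis problems, such as the interpolation problem in [1, Sec. VIII].

**Definition II.3** (Complexity)**.** Consider randomized algorithms that know $A$, $b$, and the parameters above. We write $T_q$ for the least number of calls to oracle $q$ with which such an algorithm achieves $\|\widehat x-x^\natural\|\le\epsilon$ with probability at least $3/4$, for every instance and every valid oracle.

The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants. They may change between occurrences. We write $\asymp$ for equality up to such constants. From now on, we assume

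$$2\le m\le d,\qquad \delta\ge3,\qquad L\ge C\sqrt d,\qquad R\ge C\epsilon. \tag{3}$$

## III. A Time–Data Tradeoff

In this section, we state the main results. Define

$$\mathcal T_q:=\left(\frac{L^2}{m}\right)^{1/q}\left(\Lambda+\Big(\frac\sigma\epsilon\Big)^{2/q}\right).$$

**Theorem III.1** (The optimal tradeoff)**.** *Assume* (3) *and $n\ge C(\delta+\log d)$.*

1. *For $q=1,2$, we have $T_q\le C\,\mathcal T_q$.*
2. *If $\Lambda\le m\le d^2/L^2$, then $T_2\ge c\,\mathcal T_2$.*
3. *If $m\Lambda\le cd$ and $n\ge L\sqrt{\log d}$, then $T_1\ge c\,\mathcal T_1$.*

Part 1 is proved in Section IV. Parts 2 and 3 follow from Propositions V.5 and VI.2, which treat the two terms of $\mathcal T_q$ separately. The noise term only matters when $\epsilon\le\sigma$, and it then equals $(L^2/n)^{1/q}$.

For example, take $L\asymp\sqrt d$, no noise, and a fixed relative accuracy. In the stated ranges, $T_1\asymp d/m$ and $T_2\asymp\sqrt{d/m}$. We can also fix the budget and solve for the risk.

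**Corollary III.2** (Risk under a budget)**.** *Assume $R\ge C\sigma>0$, $C\sqrt d\le L\le d/\sqrt m$, and $C\log d\le\delta\le cm$. If $q=1$, assume also that $\delta\ge L\sqrt{\log d}$. For $T\ge C(L^2/m)^{1/q}\log(R/\sigma)$,*

$$\inf\{\epsilon^2: T_q\le T\}\ \asymp\ \frac{\sigma^2}{m}\left(\delta+\frac{L^2}{T^q}\right).$$

See Appendix C for the proof. Without noise, we can follow the cost toward the phase transition at $m=\delta$.

**Theorem III.3** (Cost near the phase transition)**.** *Assume* (3) *and $\sigma=0$. If $\sqrt m\ge\sqrt\delta+6$, then*

$$T_q\le C\Lambda\left(\frac{L}{\sqrt m-\sqrt\delta}\right)^{2/q}\qquad(q=1,2).$$

*If, in addition, $m\le d^2/L^2$, $R/\epsilon\ge m^2$, and $m-\delta\ge C\sqrt{d\Lambda}$, then*

$$T_2\asymp\frac{L\Lambda}{\sqrt m-\sqrt\delta}.$$

In this range, a budget of $T$ operator calls moves the recovery threshold from $\sqrt m=\sqrt\delta$ to $\sqrt m=\sqrt\delta+\Theta(L\Lambda/T)$.

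*Remark III.4.* The lower bounds are worst-case statements about a class of regularizers. They do not apply to a fixed regularizer with a cheap proximity operator, such as the plain $\ell_1$ norm. For such a regularizer, Algorithm 1 needs only $\lceil\log_2(R/\epsilon)\rceil$ proximal steps.

## IV. A Computational Opportunity

In this section, we show that smoothing attains the upper bounds.

### A. Solving a Smoothed Problem

The following lemma collects two known rates. Appendix A contains the details.

**Lemma IV.1.** *Let $Q\subset\mathbb R^d$ be an affine subspace, let $y\in\mathbb R^d$ and $\mu>0$, and define*

$$\Phi(x):=f(x)+\frac\mu2\|x-y\|^2.$$

*For each $k\ge1$, at most $2k$ calls to oracle $q$ produce $x^+\in Q$ with $\Phi(x^+)\le\min_Q\Phi+8L^2/(\mu k^q)$.*

With $y=0$, the function $\Phi$ is the relaxed regularizer of [1]. We will move the center $y$ as the estimate improves.

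### B. The Geometry of the Measurements

Write $w(\Omega):=\mathbb E\sup_{h\in\Omega}\langle g,h\rangle$ for the Gaussian width.

**Fact IV.2** (Gaussian matrices on sets [20], [21])**.** *Let $t>0$.*

1. *If $\Omega$ is a closed subset of the unit sphere, then $\min_{h\in\Omega}\|Ah\|>\sqrt m-1-w(\Omega)-t$ with probability at least $1-e^{-t^2/2}$.*
2. *If $\Omega$ contains $0$ and lies in the ball of radius $2$, then $\sup_{h\in\Omega}\big|\|Ah\|-\sqrt m\|h\|\big|\le C(w(\Omega)+t)$ with probability at least $1-2e^{-t^2}$.*

Let $K=\partial f(x^\natural)$ and $s(h)=\max_{a\in K}\langle a,h\rangle$. For all $h$ and $v$,

$$s(h)\le f(x^\natural+h)-f(x^\natural),\qquad \langle v,h\rangle\le s(h)+\operatorname{dist}(v,K)\|h\|. \tag{4}$$

By (2), for each $\kappa>0$ the set $\mathcal H_\kappa:=\{h:\|h\|\le1,\ s(h)\le\kappa\}$ satisfies

$$w(\mathcal H_\kappa)\le\kappa+\sqrt\delta. \tag{5}$$

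### C. A Recentered Smoothing Method

Algorithm 1 uses $\kappa=c_0\sqrt m$, where $c_0$ is a small absolute constant. Its smoothing parameter is $\mu\asymp\sqrt m/(\rho+\sigma)$, where $\rho$ bounds the current error. It takes only $O(\Lambda)$ products with $A$ and $A^T$.

**Algorithm 1. Recentered smoothing**

1. $x\leftarrow0$, $\rho\leftarrow R$
2. **while** $\rho>\epsilon$ **do**
3. $\quad y\leftarrow x+A^T(b-Ax)/m$
4. $\quad\mu\leftarrow\big(\rho/(5\kappa)+4\sigma/\sqrt m\big)^{-1}$
5. $\quad x\leftarrow$ a point where $\Phi\le\min\Phi+\mu\rho^2/100$ (Lemma IV.1)
6. $\quad\rho\leftarrow\rho/2$
7. **end while**; **return** $x$

*Proof of Theorem III.1, part 1:* Let $N_\kappa(h)=\max\{\|h\|,s(h)/\kappa\}$, so that $\mathcal H_\kappa=\{N_\kappa\le1\}$. We may assume $\delta\le\kappa^2$. Apply Fact IV.2(2), with $t=\kappa$, to the union of $\mathcal H_\kappa+\mathcal H_\kappa$ and $\mathcal H_\kappa-\mathcal H_\kappa$. By (5), this set has width at most $8\kappa$. If $c_0$ is small, polarization gives

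$$\langle h',(I-A^TA/m)h\rangle\le\tfrac1{10}N_\kappa(h)N_\kappa(h')\quad\text{for all }h,h', \tag{6}$$

with probability at least $1-2e^{-cm}$.

Set $\kappa_1=c_1\sqrt n$, where $c_1$ is small in terms of $c_0$. We may assume $\sqrt\delta\le\kappa_1/2$. Write $A^T\xi=\|\xi\|g$. By Gaussian concentration, $\|\xi\|\le2\sqrt m$ and $\operatorname{dist}(g,K)\le\kappa_1$ with probability at least $1-2e^{-cn}$. Jensen's inequality gives $\operatorname{dist}(0,K)\le\kappa_1$. Therefore, by (4), the function $\bar s(h):=s(h)+\kappa_1\|h\|$ is nonnegative, and

$$\langle\sigma A^T\xi/m,h\rangle\le\frac{2\sigma}{\sqrt m}\,\bar s(h),\qquad N_\kappa(h)\le\|h\|+\bar s(h)/\kappa. \tag{7}$$

On these events, we claim that the loop preserves $N_\kappa(x-x^\natural)\le\rho$. This holds initially because $s(-x^\natural)\le f(0)-f(x^\natural)\le0$.

Consider one pass, with output $x^+$. Put $h=x^+-x^\natural$ and $\lambda=1/\mu$. Comparing $\Phi(x^+)$ with $\Phi(x^\natural)$ yields

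$$\lambda s(h)+\tfrac12\|h\|^2\le\langle y-x^\natural,h\rangle+\rho^2/100.$$

Since $y-x^\natural=(I-A^TA/m)(x-x^\natural)+\sigma A^T\xi/m$, the bounds (6) and (7) give

$$\langle y-x^\natural,h\rangle\le\tfrac{\rho}{10}\|h\|+\tfrac\lambda2\bar s(h).$$

Moreover, $\lambda\kappa_1\le c_1(\rho/(5c_0)+4\epsilon)\le\rho/10$. Combining these facts,

$$\tfrac\lambda2\bar s(h)+\tfrac12\|h\|^2\le\tfrac\rho5\|h\|+\tfrac{\rho^2}{100}\le\tfrac14\|h\|^2+\tfrac{\rho^2}{20}.$$

Hence $\|h\|\le\rho/2$ and $s(h)\le\rho^2/(10\lambda)\le\kappa\rho/2$, which proves the claim.

By Lemma IV.1, a pass costs at most

$$2\big\lceil(800L^2\lambda^2/\rho^2)^{1/q}\big\rceil\le C(L^2/m)^{1/q}\big(1+(\sigma/\rho)^{2/q}\big)$$

calls. Summing over $\rho=R2^{-j}>\epsilon$ gives $C\mathcal T_q$. ∎

*Proof of the upper bound in Theorem III.3:* Take $\kappa=(\sqrt m-\sqrt\delta)/2\ge3$. By (5) and Fact IV.2(1) with $t=2$, the kernel of $A$ contains no unit vector of $\mathcal H_\kappa$, with probability at least $1-e^{-2}$. On this event, $s(h)\ge\kappa\|h\|$ on the kernel.

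Given $y$ with $\|y-x^\natural\|\le\rho$, apply Lemma IV.1 with $Q=\{x:Ax=b\}$, $\mu=\kappa/(2\rho)$, and $k=\lceil(8L/\kappa)^{2/q}\rceil$. Then

$$\kappa\|x^+-x^\natural\|\le f(x^+)-f(x^\natural)\le\frac{\mu\rho^2}2+\frac{8L^2}{\mu k^q}\le\frac{\kappa\rho}2.$$

Start from $y=0$ and repeat $\lceil\log_2(R/\epsilon)\rceil$ times. ∎

## V. An Obstruction for Analysis Operators

In this section, we prove the lower bounds for $q=2$. The hard regularizers are $\ell_1$-analysis seminorms built from Gaussian matrices.

### A. Searching for a Planted Null Vector

Let $x\in\mathbb R^N$ be a nonzero random vector, and let $G\in\mathbb R^{p\times N}$ be an independent standard Gaussian matrix. We say that

$$B=G\big(I-xx^T/\|x\|^2\big)$$

is *planted at* $x$. In Sections V-A and V-B, we take $N\ge16$ and $p=N+r$ with $r\ge0$. The kernel of $B$ is then almost surely the line through $x$.

At any time, an algorithm knows $B$ on a subspace $V$ and $B^T$ on a subspace $U$. A *right step* queries $Bv$ for a unit vector $v\perp V$. A *left step* queries $a=B^Tu$ for a unit vector $u\perp U$, and then receives $Ba$ for free. One step can simulate any product. Each step raises $\dim V$ by one, and $B^TU\subset V$ between steps. We keep $\dim V\le N/4+1$, so that $M:=\dim V^\perp$ satisfies $M-3\ge N/2$.

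The vector $x$ lies in $H:=(B^TU)^\perp$. We have $H=Z\oplus V^\perp$, where $Z:=H\cap V$. Write

$$x=t(y+\omega),\qquad t>0,\quad y\in Z,\quad\omega\in V^\perp,\quad\|\omega\|=1.$$

We measure progress by

$$S:=1+\|y\|^2=\frac{\|x\|^2}{\operatorname{dist}^2(x,V)}.$$

If we spend one last step to put the output $\widehat x$ into $V$, then $S\ge\|x\|^2/\|\widehat x-x\|^2$.

**Lemma V.1** (The posterior and its evolution)**.**

1. *Suppose that $x$ has density $\pi$ and that the algorithm is deterministic. Given all answers so far, $(t,y,\omega)$ has density proportional to $\pi(x)\,t^{N-1}S^{p/2}e^{-\|By\|^2/2}$.*
2. *A right step multiplies $S$ by $(1-\langle v,\omega\rangle^2)^{-1}$. A left step multiplies $S$ by $1+\langle u,By\rangle^2/\chi^2$, where $\chi^2$ is a chi-squared variable with $M-1$ degrees of freedom, independent of $x$ and of the past.*

See Appendix B for the proof.

### B. The Value of Side Information

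**Proposition V.2** (Progress with side information)**.** *Let the algorithm also see a variable $D$, where $(x,D)$ is independent of $G$. Let $\iota$ be the expected Kullback–Leibler divergence of the law of $x/\|x\|$ given $D$ from the uniform law. After $k\le N/4$ steps,*

$$\mathbb E\log S\le Ck(\iota+r+1)/N.$$

*Proof:* Include the random seed of the algorithm in $D$. The matrix $B$ and the variables $y,\omega,S$ depend on $x$ only through its direction. Let $\mathbb E_0$ refer to the model in which this direction is uniform and independent of $(D,G)$. The Donsker–Varadhan inequality gives

$$\mathbb EX\le\iota+\log\mathbb E_0e^X\quad\text{for }X\ge0. \tag{8}$$

In the reference model, apply Lemma V.1(1) with the standard Gaussian density and integrate out $t$. Given $D$ and the answers, $\omega$ is uniform, and $y$ has density proportional to $S^{r/2}e^{-\|By\|^2/2}$.

*Right steps.* Let $X=-\log(1-\langle v,\omega\rangle^2)$. The variable $e^{-X}$ has the $\mathrm{Beta}(\frac{M-1}2,\frac12)$ law in the reference model, so $X>\tau$ has probability at most $e^{-\tau(M-1)/2}$. Thus $\mathbb E_0e^{(M-1)X/4}\le2$. By (8), $\mathbb EX\le C(\iota+1)/N$.

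*Left steps.* Let $\gamma=\langle u,By\rangle$. Since $B$ is injective on $Z$, the vector $By$ has the standard Gaussian law on $BZ$, reweighted by

$$\psi(By):=(1+\|y\|^2)^{r/2}.$$

To bound $|\gamma|$, we may assume that $u$ is a unit vector in $BZ$. Let $g$ be standard Gaussian on $BZ$, and let $g_0$ be an independent standard Gaussian scalar. Conditionally on the past,

$$\mathbb E_0e^{\gamma^2/4}=\sqrt2\,\frac{\mathbb E\psi(g+g_0u)}{\mathbb E\psi(g)}\le\sqrt2\,\frac{\mathbb E\psi(\sqrt2g)}{\mathbb E\psi(g)}\le2^{(r+1)/2}.$$

The first inequality is Anderson's [22]: adding independent noise to a centered Gaussian vector cannot raise the probability of a symmetric convex set. It applies because the sublevel sets of $\psi$ are symmetric and convex. By (8), $\mathbb E\gamma^2\le4\iota+2(r+1)$. By Lemma V.1(2), the expected increase of $\log S$ is at most $\mathbb E\gamma^2/(M-3)$.

At each step, set the variable that belongs to the unused type equal to zero. Since $S=1$ initially, summing over the steps completes the proof. ∎

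Near the phase transition, we need a finer bound for one particular prior.

**Proposition V.3** (Progress from a warm start)**.** *Let $2\le m\le N/2$ and $r\le m-1$. Suppose that $x$ has density proportional to $(x_1)_+^{m-1}e^{-\|x\|^2/2}$. After a right step at $e_1$ and $k\le N/4$ further steps,*

$$\mathbb E\log S\le\log(m+2)+Ck(k+r)/N.$$

*Proof:* After the first step, $\mathbb ES=1+m/(N-3)\le2$. From then on, $x_1=ty_1$. Integrating out $t$ in Lemma V.1(1) shows that $\omega$ is uniform and that $y$ has density

$$\varrho(y)\propto(y_1)_+^{m-1}\,S^{-(m-1-r)/2}\,e^{-\|By\|^2/2}\quad\text{on }Z.$$

Put $\varphi(S)=S/(S+m)$. The divergence of the vector field $\varphi(S)\varrho(y)\,y$ integrates to zero over $Z$. Therefore

$$\mathbb E\big[\varphi(S)\|By\|^2\big]=\mathbb E\Big[\varphi(S)\Big(\dim Z+r+\frac{m-1-r}S\Big)+2(S-1)\varphi'(S)\Big]\le k+r+3,$$

where we used $\dim Z\le k+1$.

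If a step changes $S$ to $S^+$, then $\log(S+m)$ grows by at most $\varphi(S)(S^+/S-1)$. By Lemma V.1(2), a left step contributes at most $(k+r+3)/(M-3)$ in expectation. A right step contributes at most $1/(M-3)$. Sum over the steps. ∎

### C. From Null Vectors to Regularizers

We identify $\mathbb R^{N_0}$ with the first $N_0$ coordinates of $\mathbb R^d$.

**Lemma V.4.** *Let $N_0\le d$, $C\log d\le j\le N_0/2$, and $L\ge C(N_0/\sqrt j+\sqrt d)$. Let $B\in\mathbb R^{p\times N_0}$ be planted at $x^\natural$, where $p=N_0\pm j$. There are a fixed $L$-Lipschitz multiple $\phi$ of the $\ell_1$ norm and a matrix $W$ with two properties.*

1. *A product with $W$ or $W^T$ takes one product with $B$ or $B^T$.*
2. *With probability at least $0.99$, we have $\|W\|\le1$, and $f=\phi(W\cdot)$ satisfies* (2) *with $\delta=\max\{N_0-p,1\}+1$.*

*Proof:* Let $W_0=\operatorname{diag}(B/(3\sqrt{N_0}),I_{d-N_0})$, and let $p'$ be its number of rows. Kashin's theorem [23] provides $\Psi\in\mathbb R^{2p'\times p'}$ with orthonormal columns and $\|\Psi z\|_1\ge c\sqrt{2p'}\|z\|$ for all $z$. Set $W=\Psi W_0$ and $\phi=L\|\cdot\|_1/\sqrt{2p'}$. The usual bound on the norm of a Gaussian matrix gives $\|W\|\le1$, except with probability $e^{-cN_0}$.

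We have $f\ge cL\|W_0\cdot\|$, and both sides vanish at $x^\natural$. Hence

$$\partial f(x^\natural)\supset\{W_0^Tz:\|z\|\le cL\}.$$

Given $g=(g_1,g_2)$, choose $z=(3\sqrt{N_0}(B^T)^\dagger g_1,\ g_2)$. Then $g-W_0^Tz$ is the projection of $g$ onto the kernel of $W_0$, whose dimension is $\max\{N_0-p,1\}$.

By the inverse Wishart identity [24, Thm. 3.2.12], $\|(B^T)^\dagger g_1\|^2$ is distributed as a ratio of independent chi-squared variables. Their degrees of freedom are $\min\{p,N_0-1\}$ and $|p-N_0+1|+1\ge j$. Thus $\|z\|^2\le C(N_0^2/j+d)\le c^2L^2$ outside an event of probability $Ce^{-cj}$.

On that event, the distance from $g$ to $\partial f(x^\natural)$ is at most $\|g\|$. Its contribution to (2), averaged over $B$, is at most $Cde^{-cj}\le10^{-3}$. Markov's inequality completes the proof. ∎

### D. The Lower Bounds

**Proposition V.5.** *Assume* (3) *and $m\le d^2/L^2$.*

1. *If $\epsilon\le\sigma$ and $n\ge C\log d$, then $T_2\ge cL/\sqrt n$.*
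2. *If $m\ge C\log d$ and $\Lambda\le m$, then $T_2\ge cL\Lambda/\sqrt m$.*
3. *If $\delta\ge m/2$, $R/\epsilon\ge m^2$, and $m-\delta\ge C\sqrt{d\Lambda}$, then $T_2\ge cL\Lambda/(\sqrt m-\sqrt\delta)$.*

Parts 2 and 3 give the lower bound in Theorem III.3 for $\delta<m/2$ and $\delta\ge m/2$, respectively. Indeed, the hypotheses of that theorem imply $m\ge C\log d$ and $\Lambda\le m$.

*Proof:* Put $k=T_2+1$, counting the last step at the output. Each claimed bound exceeds a large constant by (3), so it suffices to prove it for $k$.

*Part 1.* Take $N_0=\lfloor cL\sqrt n\rfloor\le d$, $j=\lceil n\rceil$, and $p=N_0+j$ in Lemma V.4. Draw $x^\natural$ uniformly from the sphere of radius $2\epsilon$ in $\mathbb R^{N_0}$, and let $D=(A,b)$. Then $\iota$ is the mutual information between $x^\natural$ and $D$, so

$$\iota\le\mathbb E\|Ax^\natural\|^2/(2\sigma^2)=2n.$$

With probability at least $1/2$, the instance is valid and the algorithm succeeds. In that case, $S\ge4$. By Proposition V.2, either $k>N_0/4$ or $\log2\le Ckn/N_0$. Both alternatives give $k\ge cN_0/n\ge cL/\sqrt n$.

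*A reduction for parts 2 and 3.* Take $N_0=\lfloor cL\sqrt m\rfloor$ in Lemma V.4, with $j$ and $p$ chosen below. Let $x^\natural=\tau\bar g$, where $\bar g$ is standard Gaussian in $\mathbb R^{N_0}$. The variable $\log\tau$ is independent and uniform on the interval of length one that ends at $\log(R/(2\sqrt{N_0}))$. Then $R/12\le\|x^\natural\|\le R$ with probability at least $0.99$.

Condition on $A$, and choose an $m$-dimensional subspace $E\subset\mathbb R^{N_0}$ that contains the projections of its rows. Write $P_E\bar g=\beta e$, where $\|e\|=1$ and $\beta$ has the $\chi_m$ law. Give the algorithm $e$ and $\tau\beta$, from which it can generate $b$.

The space $Y=\mathbb Re\oplus E^\perp$ has dimension $N=N_0-m+1$ and contains $\bar g$. Given $e$, the restriction of $B$ to $Y^\perp$ is independent of $\bar g$ and of the restriction to $Y$, so we disclose it. What remains is a planted matrix on $Y$. If we use $e$ as the first basis vector, then $\bar g$ has the density in Proposition V.3. After projecting the output onto $Y$, we obtain $S\ge(R/(12\epsilon))^2$ with probability at least $0.7$.

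Now report $\tau\sqrt m$ in place of $\tau\beta$. This changes the joint law of $\bar g$, $B$, and the report by at most $\mathbb E|\log(\beta/\sqrt m)|\le0.1$ in total variation. The new report is independent of $(\bar g,B)$, so it acts as a random seed. Since $S$ is unaffected by rescaling the signal, we have an algorithm without side information for which

$$\mathbb E\log S\ge\Lambda-\log12, \tag{9}$$

unless $k>N/4$.

*Part 2.* Take $j=m$ and $p=N_0+m$, so that $r=p-N=2m-1$. By data processing, $\iota$ is at most the divergence of the $\chi_m$ law from the standard normal law, which is at most $Cm$. Proposition V.2 and (9) give $k\ge c\min\{N\Lambda/m,N\}\ge cL\Lambda/\sqrt m$.

*Part 3.* Take $j=\lfloor\delta\rfloor-1$ and $p=N_0-j$, so that $r=m-\lfloor\delta\rfloor$. Since $\Lambda\ge2\log m$, Proposition V.3 and (9) give

$$k\ge c\min\{N\Lambda/r,\ \sqrt{N\Lambda},\ N\}.$$

The first term is the smallest because $\sqrt{N\Lambda}\le r\le N$. Finally, $N/r\asymp L\sqrt m/(m-\delta)\asymp L/(\sqrt m-\sqrt\delta)$. ∎

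In parts 1 and 2, the regularizer determines the signal up to scale, so the difficulty is purely computational. In part 3, the descent cone is a subspace of dimension $\lfloor\delta\rfloor-1$, so $\delta$ marks the true phase transition of the hard instance.

## VI. An Obstruction for Subgradients

In this section, we prove the lower bound for $q=1$. The classical hard function, a maximum of a few hidden linear forms, violates (2) because its subdifferential is thin. We need a function whose subdifferential at the signal lies close to most Gaussian vectors, yet which discloses only one hidden direction per call.

### A. What the Data Reveal

**Lemma VI.1.** *Let $z$ be uniform on a centered sphere in a $d'$-dimensional subspace, independent of $(A,\xi)$. Let either $n'=m\le d'/2$ or $n'=m\|z\|^2/\sigma^2$. There is an event $\mathcal E$ of probability at least $0.99$ such that each vector $u$ computed from $(A,Az+\sigma\xi)$ and a random seed satisfies*

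$$\mathbb P\Big(\mathcal E\cap\big\{|\langle u,z\rangle|>C\sqrt{n'/d'}\,\|u\|\|z\|\big\}\Big)\le3e^{-n'}.$$

*In the first case, $\mathcal E$ is the whole probability space.*

*Proof:* In the first case, let $E$ be the span of the projections of the rows of $A$ onto the subspace. Then $\|P_Ez\|\le C\sqrt{m/d'}\|z\|$, except with probability $e^{-m}$. Given $A$, $\xi$, $P_Ez$, and the seed, the vector $u$ is fixed, while $z-P_Ez$ is uniform on a sphere in dimension at least $d'/2$. Concentration on the sphere gives the claim.

In the second case, let $\mathcal E=\{\|Az\|^2\le100m\|z\|^2\}$. Compare with the model in which the observation is $\sigma\xi$. There, $u$ is independent of $z$, and the large correlation has probability at most $2e^{-C^2n'/2}$. Given $(A,z)$, the likelihood ratio has second moment $e^{\|Az\|^2/\sigma^2}$, which is at most $e^{100n'}$ on $\mathcal E$. Apply the Cauchy–Schwarz inequality. ∎

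### B. The Lower Bounds

**Proposition VI.2.** *Assume* (3)*.*

1. *If $\epsilon\le\sigma$ and $L\sqrt{\log d}\le n\le cd$, then $T_1\ge cL^2/n$.*
2. *If $L\sqrt{\log d}\le m\le cd/\Lambda$, then $T_1\ge cL^2\Lambda/m$.*

*Proof:* For part 1, set $n'=4n$, $J=1$, and $\rho=8\epsilon$. For part 2, set $n'=m$, $J=\lfloor\log_4(R/(4\epsilon))\rfloor$, and $\rho=R/2$. In both cases, put

$$k=\lfloor cL^2/n'\rfloor,\qquad\eta=C_1\sqrt{n'/(dk)}.$$

We first fix $C_1$ large enough for the probability estimates below, and then choose the other constants. The hypotheses ensure that $d$ is large and that

$$1\le k\le n'/\log d,\qquad48J\eta^2k\le1,\qquad(J+1)k\le d/4. \tag{10}$$

In particular, $\eta\ge C_1\sqrt{(\log d)/d}$. We show that $Jk$ calls do not suffice.

*Step 1: The instance.* Let $I_1,\dots,I_{J+1}$ be disjoint index sets of size $k$. Draw a uniformly random orthonormal family $(w_i)$ in $\mathbb R^{d-1}$, indexed by their union. Define

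$$\theta_l=\frac{4^{1-l}\rho}{\sqrt k},\qquad p_l=\sum_{j\le l}\theta_j\sum_{i\in I_j}w_i,\qquad\bar x=p_{J+1},\qquad z_l=\bar x-p_l.$$

Write points of $\mathbb R^d$ as $(\rho t,x)$, and take $x^\natural=(\rho,\bar x)$. Since $\|\bar x\|^2\le\frac{16}{15}\rho^2$, we have $\|x^\natural\|\le2\rho\le R$. Let

$$\mathcal K=\{a:\|a\|\le1,\ |\langle a,w_i\rangle|\le\eta\text{ for all }i\},\qquad\nu(y)=\max_{a\in\mathcal K}\langle a,y\rangle.$$

The norm $\nu$ agrees with the Euclidean norm on most vectors. It is small along the hidden directions:

$$\nu(p_j-p_{l-1})\le\tfrac43\eta k\theta_l\qquad(j\ge l). \tag{11}$$

Set $\alpha_l=1+(J+1-l)/J\in[1,2]$. For $l\le J$, define

$$F_l=\alpha_l\,\nu(x-tp_{l-1})+24\eta k\Big(\max_{i\in I_l}|t\theta_l-\langle w_i,x\rangle|-\frac{t\theta_l}2\Big).$$

Finally, let $F_{J+1}=\nu(x-t\bar x)$ and $f=2\sqrt d\,\max_lF_l$. The function $f$ is convex, nonnegative, and positively homogeneous. Its Lipschitz constant is at most

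$$2\sqrt d\,(3+48\eta k)=6\sqrt d+96C_1\sqrt{n'k}\le L.$$

At $x^\natural$, the bound (11) gives $F_l<0=F_{J+1}$ for $l\le J$. Consequently,

$$\partial f(x^\natural)=\big\{(-\langle a,\bar x\rangle/\rho,\ a):a\in2\sqrt d\,\mathcal K\big\}.$$

Write $g=(g_0,g')$. We have $g'\in2\sqrt d\,\mathcal K$, except with probability $e^{-d/2}+2de^{-2d\eta^2}\le d^{-4}$. Choose $a=g'$ when this holds, and $a=0$ otherwise. The left side of (2) is then at most $1+\frac{16}{15}+C/d\le3$, so the instance is valid.

The oracle forms its subgradient from the first active $F_l$, the least-norm maximizer in $\nu$, and the first maximizing index in $I_l$, with $\operatorname{sgn}0=1$.

*Step 2: A disclosure game.* Divide the $Jk$ queries into $J$ phases of length $k$. A referee maintains a set $\mathcal S$ of disclosed indices. At a query $(\rho t,x)$ in phase $l$, the referee discloses $(i,w_i)$ for the first $i\in I_l\setminus\mathcal S$ that maximizes $|t\theta_l-\langle w_i,x\rangle|$. Thus phase $l$ discloses exactly $I_l$.

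Take $\mathcal S$ as it stands before the query. Let $u$ be the component of $x$ orthogonal to the vectors $w_i$ with $i\in\mathcal S$. Call the query *generic* if

$$|\langle w_i,x\rangle|\le\eta\|u\|\quad\text{for all }i\notin\mathcal S.$$

We claim that the disclosed vectors determine the answer of the oracle at a generic query.

Let $\mathcal K_{\mathcal S}\supset\mathcal K$ keep only the constraint $\|a\|\le1$ and those with $i\in\mathcal S$. For $j\le l$, consider the least-norm maximizer of $\langle a,x-tp_{j-1}\rangle$ over $\mathcal K_{\mathcal S}$. Its component orthogonal to the disclosed vectors is a multiple of $u$, of norm at most one. By genericity, this maximizer lies in $\mathcal K$, so it is also the least-norm maximizer over $\mathcal K$. Together with the newly disclosed vector, it determines the values and chosen subgradients of $F_1,\dots,F_l$.

It remains to check that $F_j\le F_l$ for $j>l$. Put $\nu_l=\nu(x-tp_{l-1})$. If $u\ne0$, then $u/\|u\|\in\mathcal K$, so $\nu_l\ge\|u\|$ in all cases. Since $I_l\setminus\mathcal S$ is nonempty,

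$$F_l\ge\alpha_l\nu_l+12\eta k|t|\theta_l-24\eta^2k\|u\|.$$

For $l<j\le J+1$, the bound (11) and $\theta_j\le\theta_l/4$ give

$$F_j\le\alpha_j\nu_l+\big(\tfrac83+9\big)\eta k|t|\theta_l+24\eta^2k\|u\|.$$

Hence $F_l-F_j\ge(1/J-48\eta^2k)\|u\|\ge0$ by (10). This proves the claim.

Run the algorithm against the referee, and compute every answer from the disclosed vectors by the rule above. As long as the queries are generic, this run agrees with the true one.

*Step 3: The queries are generic.* Fix a query in phase $l$ and an index $i\in I_j$ with $j\ge l$. Decompose

$$w_i=e+\theta_jz_l/\|z_l\|^2.$$

We have $\theta_j/\|z_l\|\le4/\sqrt k$, so $\|e\|\le5$.

Condition first on the vectors indexed by $I_1\cup\dots\cup I_l$. Then $z_l$ is uniform on a sphere in dimension at least $d/2$. The vector $u$ is a function of $(A,Az_l+\sigma\xi)$ and the seed. By Lemma VI.1,

$$|\langle u,z_l\rangle|\le C\sqrt{n'/d}\,\|u\|\|z_l\| \tag{12}$$

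on $\mathcal E$, except with probability $3e^{-n'}$. The event $\mathcal E$ is nontrivial only in part 1, where there is a single phase.

Next, $e$ is orthogonal to $\bar x$ and to all vectors indexed by $(I_1\cup\dots\cup I_l)\setminus\{i\}$. Condition instead on these vectors, on $\bar x$, on $(A,\xi)$, and on the seed. By rotation invariance, $e$ is uniform on a sphere in dimension at least $d/2$. If $j>l$, the conditioning fixes $u$. If $j=l$, consider the run in which the referee ignores $i$. The conditioning fixes that run through the last query of phase $l$, and its queries agree with the original ones while $i\notin\mathcal S$. In either case, the event

$$i\notin\mathcal S\quad\text{and}\quad|\langle u,e\rangle|>C\sqrt{(\log d)/d}\,\|u\|$$

has probability at most $d^{-4}$.

There are at most $d$ queries and $d$ indices, and $n'\ge\sqrt d$. With probability at least $0.9$, therefore, every query and every $i\notin\mathcal S$ satisfy

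$$|\langle w_i,x\rangle|=|\langle w_i,u\rangle|\le C\Big(\sqrt{\tfrac{\log d}d}+\sqrt{\tfrac{n'}{dk}}\Big)\|u\|\le\eta\|u\|.$$

*Step 4: The output is inaccurate.* Remove from the output its first coordinate and its components along the disclosed vectors, and call the result $u$. The argument for (12) applies with $l=J$. Since $n'\le cd$, with probability at least $0.9$ the error is at least

$$\|u-z_J\|>\tfrac12\|z_J\|=\tfrac12\,4^{-J}\rho\ge\epsilon.$$

Thus the true run succeeds with probability at most $0.2$, on average over valid instances. It follows that $T_1>Jk$. ∎

## VII. Conclusion

In the ranges of Theorem III.1 and for $\epsilon\ge\sigma$, multiplying the sample size by $\lambda$ divides the optimal number of subgradient calls by about $\lambda$. It divides the optimal number of operator calls by about $\sqrt\lambda$. The same scaling holds at a fixed accuracy below the noise level. The proposal of [1], to smooth more as the sample grows, attains the operator rate once the smoothing is recentered.

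We have not determined the subgradient complexity when $n<L\sqrt{\log d}$ or near the phase transition, nor the operator complexity when $m>d^2/L^2$. The leading constants also remain open.

## Appendix A: Proof of Lemma IV.1

Replacing $y$ by its projection onto $Q$ changes $\Phi$ by a constant on $Q$, so assume $y\in Q$.

For $q=1$, the minimizer lies within distance $L/\mu$ of $y$. On this ball, $\Phi$ is $\mu$-strongly convex, and its subgradients have norm at most $2L$. The projected subgradient method with weighted averaging has error at most $2(2L)^2/(\mu(k+1))$ after $k$ calls [25, Thm. 3.9].

For $q=2$, we apply the method of Auslender and Teboulle [26] to the dual, with the primal averaging of Tseng [27]. Let $P$ project onto $Q-y$, and put

$$x(v)=y-PW^Tv/\mu,\qquad\ell_v(z)=-\langle z,Wx(v)\rangle-\tfrac\mu2\|x(v)-y\|^2.$$

The function $z\mapsto\ell_z(z)$ is convex with a $(1/\mu)$-Lipschitz gradient, and $\ell_v$ is its linearization at $v$. By weak duality, $\mathcal D(z):=\ell_z(z)+\phi^*(z)\ge-\min_Q\Phi$.

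Start from $z_0=\bar z_0\in\operatorname{dom}\phi^*$ and $\theta_0=1$. Define $\theta_{j+1}\in(0,1)$ by $(1-\theta_{j+1})/\theta_{j+1}^2=1/\theta_j^2$, so that $\theta_j\le2/(j+2)$. Iterate

$$\begin{aligned}v_j&=(1-\theta_j)z_j+\theta_j\bar z_j,\\ \bar z_{j+1}&=\arg\min_z\big\{\ell_{v_j}(z)+\phi^*(z)+\tfrac{\theta_j}{2\mu}\|z-\bar z_j\|^2\big\},\\ z_{j+1}&=(1-\theta_j)z_j+\theta_j\bar z_{j+1}.\end{aligned}$$

Each iteration takes two calls. Smoothness, convexity, and the optimality of $\bar z_{j+1}$ give, for every $z$,

$$\mathcal D(z_{j+1})\le(1-\theta_j)\mathcal D(z_j)+\theta_j\big(\ell_{v_j}(z)+\phi^*(z)\big)+\tfrac{\theta_j^2}{2\mu}\big(\|z-\bar z_j\|^2-\|z-\bar z_{j+1}\|^2\big).$$

Multiply by $\theta_{k-1}^2/\theta_j^2$ and sum over $j<k$. The weights $\theta_{k-1}^2/\theta_j$ add up to one. Let $x^+$ be the corresponding average of the points $x(v_j)$, and take $z\in\partial\phi(Wx^+)$. By Jensen's inequality,

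$$\mathcal D(z_k)\le-\Phi(x^+)+\theta_{k-1}^2\|z-\bar z_0\|^2/(2\mu).$$

The domain of $\phi^*$ lies in the ball of radius $L$, so the last term is at most $8L^2/(\mu k^2)$. ∎

## Appendix B: Proof of Lemma V.1

Let $\Gamma$ be the law of a standard Gaussian matrix, conditioned on the answers seen so far. Adaptive linear observations of a Gaussian vector restrict its law to the affine subspace that they define. Therefore, given $x$ and the answers, $B$ has the law $\Gamma$ conditioned further on $Bx=0$.

*Part 1.* For fixed $x\in H\setminus V$, let $\ell(x)$ be the density of $P_{U^\perp}Bx$ at zero under $\Gamma$. With $t=\operatorname{dist}(x,V)$,

$$\ell(x)\propto t^{-(p-\dim U)}\exp\big(-\|P_{U^\perp}BP_Vx\|^2/(2t^2)\big).$$

We prove, by induction over single products, that the posterior density of $x$ on $H$ is proportional to $\pi(x)\|x\|^p\ell(x)$. This holds initially because $\ell(x)\propto\|x\|^{-p}$. Write $\ell^+$ for the function $\ell$ after the next product.

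For a product $Bv$, the new information is $P_{U^\perp}Bv$. Almost every $x\in H$ lies outside $V+\mathbb Rv$, since $\dim H>\dim V+1$. For such $x$, the pair $(P_{U^\perp}Bv,P_{U^\perp}Bx)$ has a density under $\Gamma$. By Bayes' rule, the likelihood of the answer is proportional to $\ell^+(x)/\ell(x)$, as required.

For a product $a=B^Tu$, the row $a$ is independent of the remaining rows under $\Gamma$. Hence $\ell(x)=\gamma_x\ell^+(x)$, where $\gamma_x$ is the density of $\langle a,x\rangle$ at zero. For measurable $F\ge0$, the coarea formula gives

$$\int_H\gamma_x\,\mathbb E_\Gamma\big[F(x,a)\mid\langle a,x\rangle=0\big]\,dx=\mathbb E_\Gamma\Big[\|P_Ha\|^{-1}\int_{H\cap a^\perp}F(x,a)\,dx\Big].$$

Indeed, both sides integrate $F$ over the hypersurface $\langle a,x\rangle=0$, weighted by the density of $a$ divided by the norm of the gradient of $\langle a,x\rangle$. Take $F$ to be $\pi(x)\|x\|^p\ell^+(x)$ times a test function. Up to normalization, the left side describes the joint law of $(x,a)$. The right side shows that, given $a$, the vector $x$ has the claimed density on $H\cap a^\perp$. This completes the induction.

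Between steps, $P_{U^\perp}BP_Vx=tBy$ and $dx=t^{N-\dim U-1}\,dt\,dy\,d\omega$. Substituting $\|x\|=t\sqrt S$ gives part 1.

*Part 2.* Adding a unit vector $v\perp V$ to $V$ multiplies $\operatorname{dist}^2(x,V)$ by $1-\langle v,\omega\rangle^2$. In a left step, the constraint $\langle a,x\rangle=0$ gives

$$P_{V^\perp}a=-\langle u,By\rangle\,\omega+\zeta,$$

where $\zeta$ is standard Gaussian on $V^\perp\cap\omega^\perp$, given $x$ and the past. The free product adds the direction of $P_{V^\perp}a$ to $V$. It therefore multiplies $S$ by $1+\langle u,By\rangle^2/\|\zeta\|^2$. ∎

## Appendix C: Proof of Corollary III.2

Parametrize the accuracy by $\epsilon^2=\sigma^2n/m$ with $n\le m$. Then $\Lambda\le\log(R/\sigma)+(\sigma/\epsilon)^{2/q}$, and so

$$\mathcal T_q\le(L^2/m)^{1/q}\log(R/\sigma)+2(L^2/n)^{1/q}.$$

Take $n$ to be a large multiple of $\delta+L^2/T^q$. The hypotheses ensure $n\le m$, and Theorem III.1(1) gives $T_q\le T$.

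For the converse, first take $n=c\delta$. Let $E$ be a subspace of dimension $\lfloor\delta\rfloor-1$, let $f(x)=L\|P_{E^\perp}x\|$, and draw $x^\natural$ uniformly from the sphere of radius $2\epsilon$ in $E$. This is a valid instance for both oracles. By Lemma VI.1 with $n'=4n$, any estimator has correlation at most $1/2$ with $x^\natural$, with probability at least $0.9$. Its error then exceeds $\epsilon$, however many calls it makes. Thus the infimum is at least $c\sigma^2\delta/m$.

Now take $n=cL^2/T^q\le m$. If $n<\delta$, the previous bound suffices. Otherwise, part 1 of Proposition V.5 or Proposition VI.2 applies and gives $T_q>T$. The infimum is then at least $c\sigma^2L^2/(mT^q)$ as well. ∎
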